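# Intraday Market Mechanisms for Wind Energy: How Many Settlements Are Needed?

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Tavafoghi and Teneketzis study a mechanism for wind energy that couples a day-ahead and a real-time settlement. We ask how many intraday settlements are needed in addition when the seller learns gradually. The seller is risk neutral and commits day ahead, and the designer may use lotteries.

In general, no bounded number is approximately sufficient. For every $K$ there is a forecast process with two technologies under which every mechanism with $K$ intraday messages loses almost $1/36$ of the buyer's optimal utility. With $M$ technologies the loss can be a factor of order $M$. Settlements can even be perfect complements. In one fixed environment, for every $T\ge3$, there is a forecast process under which $T$ intraday settlements attain the first best, while any $T-1$ of them add nothing to the strictly smaller two-step value.

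In contrast, suppose that forecast revisions are independent with bounded total variance, and that payoffs are bounded and Lipschitz. Then $O(\varepsilon^{-4}\log^2(1/\varepsilon))$ intraday messages come within $\varepsilon$ of the optimum, for any number of dates and technologies. With many independent sellers the same guarantee holds per seller.

## I. Introduction

A wind producer revises his forecast many times between the day-ahead market and delivery. Tavafoghi and Teneketzis [1] represent this learning by two steps. They show that a mechanism which collects a report at each step improves on forward and real-time mechanisms. Their argument suggests collecting a report whenever there is news, but every settlement is costly to run. A market designer therefore needs to know whether a few settlements capture nearly all of the benefit.

It is natural to expect that they do. A forecast has bounded total variance, so most revisions are small. We show that this intuition fails in general. A seller also receives news about *when* his forecast will become accurate, and news about that news. We construct forecast processes in which such news can be used to check his day-ahead report, but only if he reports at every date. One missed date lets any technology imitate any other.

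We then prove that the intuition is correct when forecast revisions are independent. In that case the designer can replace the missing reports by simulated ones, without knowing the structure of the optimal mechanism.

**Related work:** The model of [1] belongs to the literature on sequential screening [2], [3]. Multi-period problems are usually solved by a first-order approach [4], which often fails [5]. Akan, Ata and Dana [6] screen buyers by the date at which they learn their values, and our reward for early decisions uses their idea. Gaps between classes of dynamic mechanisms are studied in [7], and recent two-stage analyses include [8], [9]. We know of no earlier upper or lower bound on the number of reports needed to approximate the optimal mechanism for a single delivery with gradual learning.

Several of our tools come from elsewhere.

- The "links" in our construction are a version of Tsirelson's bricks from the theory of Vershik's non-standard filtrations. Ceillier and Leuridan [10] use such bricks to build filtrations that become standard when dates are skipped. This is the closest mathematical precedent for Theorem 1.
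- We realize the links by polynomial authentication codes in the style of [11], and use a case of the leftover hash lemma [12].
- Screening by a bet on a correlated event goes back to [13], and our bet is Brier's score [14]. Here, however, the designer never observes the event.
- Independent revisions are the standard assumption in models of forecast evolution [15]. Lemma 3 is related to the convolution constructions of [16], [17].
- Lemma 4 adapts Nisan's discounting argument (see [18]) and its many-agent versions [19], [20].

We prove every version that we use.

**Contribution:** We show that, apart from a final block of dates, the schedules that improve on the two-step mechanism can form an arbitrary nonempty upward-closed family (Theorem 1 and Example 1). The size of the improvement does not depend on the number of dates. A bounded number of messages remains insufficient when their timing is chosen adaptively (Theorem 2 and Example 2). For independent revisions we give an explicit bound on the number of messages that suffice (Theorems 3 and 4).

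**Organization:** Section II gives the model and Section III the market mechanisms. We compare the mechanisms in Section IV. Sections V and VI contain remarks and examples. Section VII treats many sellers, and Section VIII concludes. Proofs are in Appendices A and B.

## II. Model

We call the seller "he", and the buyer and the designer "she". Date $0$ is the day-ahead date, dates $1,\dots,T$ are intraday dates, and date $T+1$ is real time. A quantity $q\in[0,\bar q]$ is delivered once, after date $T+1$.

At date $0$ the seller privately knows his technology $\tau\in\{\tau_1,\dots,\tau_M\}$, where $\tau_i$ has probability $p_i>0$. At each date $d\ge1$ he privately observes a signal $s_d$. By date $T+1$ he knows the wind speed $\omega\in\mathbb R$. The joint law of the signals and $\omega$ given $\tau$ is the *forecast process*.

As in [1], the buyer has utility $\mathcal V(q)$ and the seller has cost $C(q;\Theta(\tau,\omega))$. We abbreviate the cost to $C_\tau(q,\omega)$ and maintain the following assumption.

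**Assumption 1.** $\mathcal V$ is increasing and concave, with $\mathcal V(0)=0$ and $\mathcal V'(0)\bar q\le B$. Each $C_\tau$ is continuous, takes values in $[0,B]$, vanishes at $q=0$, and is $L$-Lipschitz in $\omega$.

We consider two classes of forecast processes.

**Timing processes.** At date $T$ the seller observes a bit $J$. He learns $\omega$ at date $T$ if $J=1$, and at date $T+1$ otherwise. The earlier signals $s=(s_1,\dots,s_{T-1})$ take finitely many values. The wind has a law $G$ and is independent of $(\tau,s,J)$. We write
$$\pi:=\mathbb P(J=1\mid\tau,s).$$
Such a process only describes when the wind becomes known. It can be combined with any *environment* $(\mathcal V,C,\Theta,p,G)$ with $M$ technologies.

**Independent revisions.** Given $\tau$, the signals are independent and
$$\omega=\mu_\tau+\xi_1+\dots+\xi_{T+1},$$
where $\xi_d$ is a function of $(\tau,s_d)$ with mean zero. The laws of the revisions $\xi_d$ may depend on $\tau$ and $d$ in any way. This class includes linear time series models with independent observed innovations. A nonlinear power curve can be included in $\Theta$.

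## III. Market Mechanisms

The designer commits to a mechanism. At each date she may send a message, possibly a random one, and the seller then sends a message or stays silent. After date $T+1$, the quantity $q$ and a bounded payment $t$ are drawn from a lottery that depends on the transcript. The seller may decline at date $0$, in which case $q=t=0$.

A *feasible mechanism* is a mechanism together with an optimal strategy for each technology. Following [1], its value is
$$\mathcal W=\mathcal U+\alpha\mathcal R,\qquad \mathcal U=\mathbb E\{\mathcal V(q)-t\},\qquad \mathcal R=\mathbb E\{t-C_\tau(q,\omega)\},$$
where $\alpha\in[0,1]$. Let $\mathcal R_\tau\ge0$ be the expected revenue of technology $\tau$. No value exceeds the first best
$$\mathcal W^{\rm fb}:=\mathbb E\,\mathcal S_\tau,\qquad \mathcal S_\tau:=\mathbb E\Big\{\max_q\,[\mathcal V(q)-C_\tau(q,\omega)]\Bigm|\tau\Big\}.$$

### A. Mechanism with a Fixed Schedule

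A *schedule* is a set $S\subseteq\{1,\dots,T\}$ of open intraday dates. No messages are exchanged at the other intraday dates. Dates $0$ and $T+1$ are always open. We denote the supremum of feasible values by $\mathcal W(S)$, and put $\mathcal W^{\rm all}:=\mathcal W(\{1,\dots,T\})$.

### B. Mechanism with a Bounded Number of Messages

Here all dates are open, but the seller may send a message at no more than $K$ intraday dates. These dates may depend on his technology, his signals and the designer's requests. We denote the supremum of feasible values by $\mathcal W_K$.

### C. Two-Step Mechanism

The value $\mathcal W^{\rm dyn}:=\mathcal W(\emptyset)$ is that of the dynamic mechanism of [1], with lotteries allowed. It depends on the forecast process only through the law of $\omega$ given $\tau$. Indeed, once $\omega$ is known, the other signals can only serve to randomize.

## IV. Comparison of Market Mechanisms

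We first describe what intraday settlements can add to a two-step mechanism. Give each technology $\hat\tau$ a *menu*, that is, a compact set of pairs consisting of a lottery over quantities and a payment. Define
$$R(\tau,\hat\tau):=\mathbb E_\omega\max\{t-C_\tau(q,\omega)\},\qquad R^0(\tau,\hat\tau):=\max\mathbb E_\omega\{t-C_\tau(q,\omega)\},$$
where the maxima are over the menu of $\hat\tau$ and costs are averaged over the lottery. The *flexibility* of the menus is
$$\Delta:=\min_{\tau,\hat\tau}\,[R(\tau,\hat\tau)-R^0(\tau,\hat\tau)]\ge0 .$$
It measures the value of seeing the wind before choosing.

For a timing process, we say that a schedule $S$ has *margin* $\kappa$ if the following two properties hold in every environment.

**(P1)** Suppose that the menus satisfy
$$R(\tau,\tau)\ge0,\qquad R(\tau,\hat\tau)\le R(\tau,\tau)+\tfrac12\kappa\Delta\qquad\text{for all }\tau,\hat\tau. \tag{1}$$
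Then there is a feasible mechanism with schedule $S$ in which each technology takes the best item of its own menu for the realized wind, with unchanged expected payment.

**(P2)** Suppose that no firm quantity is profitable, that is, $\mathbb E_\omega\{\mathcal V(q)-C_\tau(q,\omega)\}\le0$ for all $q$ and $\tau$. Then $\mathcal W(S)\ge\frac12\kappa\,\mathcal W^{\rm fb}$.

A two-step mechanism requires (1) with $\kappa=0$. A positive margin therefore makes a false day-ahead report costly, at no expected cost to an honest seller.

**Theorem 1.** *Let $n\ge0$, and let $\mathcal A$ be a nonempty upward-closed family of subsets of $\{1,\dots,n\}$. Call $S$ qualified if $S\cap\{1,\dots,n\}\in\mathcal A$ and $S\supseteq\{n+1,\dots,T\}$. For every $M$ and all sufficiently large $T$, there is a timing process such that:*

*(i) if $S$ is not qualified, then $\mathcal W(S)=\mathcal W^{\rm dyn}$ in every environment;*

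*(ii) if $S$ is qualified, then it has margin $10^{-5}$.*

*For $n=0$ and $M\le4096$, every $T\ge3$ is sufficiently large.*

When $n=0$, only the complete schedule is qualified. Closing any one date removes the benefit of all the others, and the margin does not decrease with $T$.

One might hope to do better by letting the seller report only when he has important news. The next result rules this out, with a larger margin.

**Theorem 2.** *For all $K$, $M$ and $\varepsilon>0$, there is a timing process for which the complete schedule has margin $1/17$, while in every environment*
$$\mathcal W_K\le\mathcal W^{\rm dyn}+\varepsilon B .$$
*Its number of dates is polynomial in $K$, $M$ and $1/\varepsilon$.*

Both results rely on news about future news. Independent revisions exclude such news, and the conclusion changes.

**Theorem 3.** *Suppose that revisions are independent and that $\operatorname{Var}(\omega\mid\tau)\le\sigma^2$ for every $\tau$, with $L,\sigma>0$. Put $\delta:=24L\sigma/\sqrt{K+1}$. Then*
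$$\mathcal W^{\rm all}-\mathcal W_K\le\sqrt{8B\delta\,\big(1+\ln^+(B/\delta)\big)}. \tag{2}$$
*The reporting dates can be fixed by the day-ahead report. Consequently, the same bound holds for $\mathcal W^{\rm all}-\mathcal W(S)$ for some schedule with $|S|\le MK$.*

The right side of (2) depends on neither $T$ nor $M$. For fixed $B$, $L$ and $\sigma$, it is at most $\varepsilon$ for some $K=O(\varepsilon^{-4}\log^2(1/\varepsilon))$. No ordering of technologies or regularity of the prior is required, and the resulting mechanisms are exactly incentive compatible.

## V. Additional Remarks

### A. Wind Monitoring

Suppose that the designer observes $\omega$ at delivery. The proof of Theorem 1(i) still applies, with the observed wind in place of the reported one. An unqualified schedule then has exactly the value of the two-step mechanism with monitoring. The upper bounds on $\mathcal W^{\rm dyn}$ in Section VI use only deviations that report $\omega$ truthfully, so they also hold with monitoring. Thus monitoring cannot in general replace a missing settlement.

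### B. Scope of the Results

The processes in Theorems 1 and 2 are constructed worst cases, and we do not suggest that actual weather has this form. They show that any general guarantee for a bounded number of settlements needs an assumption on how forecasts evolve. We do not claim that the margins or the exponent in (2) are optimal. As in the dynamic mechanism of [1], participation is decided at date $0$, so the seller may bear penalty risk.

## VI. Examples

In both examples, the menu of $\hat\tau$ allows any quantity $q\in[0,1]$ at the payment $\mathcal V(q)-\mathcal S_{\hat\tau}$. Then $R(\tau,\hat\tau)=\mathcal S_\tau-\mathcal S_{\hat\tau}$. Whenever (1) holds, (P1) gives the first best.

**Example 1.** We move the two technologies of the example in [1] closer together. Let $\mathcal V(q)=q-q^2/2$, $C(q;\theta)=\theta q$, $p_1=p_2=1/2$ and $\alpha<1$. Let $\omega$ be uniform on $[0,1]$, and let the marginal costs be
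$$\theta_1=1-\omega,\qquad \theta_2=(1-\omega)^{1+\kappa/12},\qquad\kappa=10^{-5}.$$
This environment satisfies Assumptions 1 and 2 of [1]. We have
$$\Delta=\tfrac12\min_i\operatorname{Var}\theta_i=\tfrac1{24},\qquad \mathcal S_{\tau_2}-\mathcal S_{\tau_1}\le\mathbb E\{\theta_1-\theta_2\}\le\tfrac{\kappa}{48},$$
so (1) holds.

In a two-step mechanism, $\tau_2$ can copy $\tau_1$. Hence $\mathcal R_{\tau_2}\ge\mathbb E\{(\theta_1-\theta_2)q\mid\tau_1\}$, and
$$\mathcal W^{\rm dyn}\le\tfrac12\mathcal S_{\tau_2}+\tfrac12\,\mathbb E\max_q\big\{\mathcal V(q)-[\theta_1+(1-\alpha)(\theta_1-\theta_2)]q\big\}<\mathcal W^{\rm fb}.$$
Under the processes of Theorem 1, $\mathcal W(S)$ therefore equals $\mathcal W^{\rm fb}$ if $S$ is qualified, and the smaller constant $\mathcal W^{\rm dyn}$ otherwise.

**Example 2.** Let $\mathcal V(q)=q$, $C(q;\theta)=\theta q$ and $\alpha=0$. The day is calm or windy with equal probability. The marginal cost of $\tau_i$ is $2$ when it is calm and $1-w_i$ when it is windy, where $0<w_1<\dots<w_M\le1$. Choose the prior so that $P_i:=p_i+\dots+p_M=w_1/w_i$. No firm quantity is profitable, and
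$$\mathcal S_{\tau_i}=\frac{w_i}2,\qquad\Delta=\frac{w_1}2,\qquad\mathcal W^{\rm fb}=\frac{w_1}2\Big[1+\sum_{i<M}\Big(1-\frac{w_i}{w_{i+1}}\Big)\Big].$$

In a two-step mechanism, let $q_i$ be the expected quantity of $\tau_i$ on a windy day. Then $\mathcal R_{\tau_{i+1}}\ge\mathcal R_{\tau_i}+(w_{i+1}-w_i)q_i/2$. Summing gives
$$\mathcal U\le\tfrac12\sum_{i<M}(P_iw_i-P_{i+1}w_{i+1})q_i+\tfrac12P_Mw_Mq_M\le\tfrac12w_1 .$$
Offering only the menu of $\tau_1$ attains this bound, so $\mathcal W^{\rm dyn}=w_1/2$. We now apply Theorem 2, which makes $\mathcal W_K$ arbitrarily close to $\mathcal W^{\rm dyn}$.

- Let $M=2$ and $(w_1,w_2)=(34/35,1)$. Then (1) holds with $\kappa=1/17$, so $\mathcal W^{\rm all}=\mathcal W^{\rm fb}=\frac{36}{35}\mathcal W^{\rm dyn}$. A limit of $K$ messages loses almost $1/36$ of the optimum.
- Let $w_i=2^{i-M}$. Then (P2) gives $\mathcal W^{\rm all}\ge\frac{M+1}{68}\mathcal W^{\rm dyn}$.

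The order $M$ is the largest possible. In any environment, offering only the menu of $\tau_i$ earns at least $p_i\mathcal S_{\tau_i}$, so $\mathcal W^{\rm fb}\le M\,\mathcal W^{\rm dyn}$.

## VII. Extension to Many Sellers

Consider $N$ sellers whose costs satisfy Assumption 1. The buyer values total energy by $\mathcal V(\sum_kq^k)$, and the objective is $\mathcal U+\alpha\sum_k\mathcal R^k$. Each seller communicates privately with the designer, and strategies must form a Bayesian Nash equilibrium. The limit of $K$ messages applies to each seller.

**Theorem 4.** *Suppose that technologies and signals are independent across sellers, and that each seller satisfies the hypotheses of Theorem 3. Then $\mathcal W^{\rm all}-\mathcal W_K$ is at most $N$ times the right side of (2).*

## VIII. Conclusion

The number of settlements that a wind energy mechanism needs depends on how forecasts evolve. With news about future news, arbitrarily many settlements can each be indispensable, even with two technologies. With independent revisions, a number of messages polynomial in the desired accuracy is enough. Stochastically monotone Markov forecasts, and winds that are correlated across sellers, remain open.

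## Appendix A: Proofs of the Main Results

We state four lemmas as they are needed and prove them in Appendix B. A *proxy* for a feasible mechanism $D$ is a simulated seller who follows the optimal strategy of a given technology in $D$. We take strategies to be behavioral: the law of each message depends only on the technology, the signals so far and the transcript.

**Lemma 1.** *Consider a timing process in which $\mathbb E\{\pi^2\mid\tau\}$ does not depend on $\tau$. Let $T\in S$ and $\kappa\le1$. Suppose that a number $\hat\pi\in[0,1]$ is computed from a day-ahead report $\hat\tau$ and from messages at open dates before $T$, in such a way that:*

- *a seller who reports $\hat\tau=\tau$ can ensure $\hat\pi=\pi$;*
- *every strategy with $\hat\tau\ne\tau$ has $\mathbb E(\hat\pi-\pi)^2\ge\kappa$.*

*Then $S$ has margin $\kappa$.*

Our processes are built from links. A *link at date $d$* uses a field $\mathbb F$ with $r$ elements. Its *input* $a$ is known to the seller by date $d$ and takes at most $r^4$ values. We encode the inputs by distinct polynomials $g_a$ over $\mathbb F$ of degree at most $3$.

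At date $d$ the seller observes the *pad* $b$, a uniform polynomial of degree at most $1$. At date $d+1$ he observes the *point* $x$, which is uniform in $\mathbb F$. All pads and points are independent of each other and of $\tau$. The *output* is
$$\big(x,\;x^2g_a(x)+b(x)\big)\in\mathbb F^2 .$$
It is uniform and independent of the input.

**Lemma 2.** *A link at date $d$ has the following properties.*

*(a) Suppose that an input $\hat a\ne a$ and a pad $\hat b$ are reported by date $d$. With conditional probability at least $1-5/r$, the reported output differs from the true output, whatever point is reported.*

*(b) For any $\hat a$, the pad $\hat b:=b+x^2(g_a(x)-g_{\hat a}(x))$ and the point $x$ produce the true output from the input $\hat a$.*

*(c) Fix the input, and let $E$ be an event determined by the pad and by randomness independent of $(b,x)$. Let $\nu$ be the law of the output given $E$. Then $\mathbb P(E)\,d_{\rm TV}(\nu,\mathrm{uniform})\le1/(4\sqrt r)$.*

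**Proof of Theorem 1.**

*Construction.* Fix a field of size $r\ge\max\{10n,M\}$. For each minimal set $A\in\mathcal A$, form a separate chain with one link at each date of $A$. The first input is $\tau$, and each later input is the preceding output. An empty chain has output $\tau$. The final outputs of all chains are known by date $n+1$.

Next form one more chain, the *tail*, with links at dates $n+1,\dots,T-2$. Its first input is the tuple of final outputs of the other chains. The link at date $T-2-j$ uses the field of size $8^{2^j}$, so each output is an admissible input for the next link. We take $T\ge n+3$ large enough for the first input to be admissible. If $n=0$ and $M\le8^4$, every $T\ge3$ will do.

Identify the last output with a number $a\in\{1,\dots,64\}$. At date $T-1$ the seller also observes an independent fair sign $e=\pm1$. We set
$$\pi:=\tfrac12+\tfrac{e\,a}{128}.$$
The law of $\pi$ is the same for all technologies.

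*(ii)* Let $S$ be qualified. The seller reports $\hat\tau$ at date $0$. At each open date before $T$ he reports the signals received since the previous open date. The designer computes $\hat\pi$ from these reports by the rules above. Truthful reports give $\hat\pi=\pi$.

Suppose that $\hat\tau\ne\tau$. Choose a minimal $A\in\mathcal A$ with $A\subseteq S$. All links of its chain and of the tail are at open dates, so Lemma 2(a) applies to each in turn. The reported last output therefore differs from the true one with probability at least
$$\Big(1-\frac{5n}r\Big)\cdot\frac38\cdot\Big(1-\sum_{j\ge1}\frac5{8^{2^j}}\Big)\ge\frac16 .$$
On that event $|\hat\pi-\pi|\ge1/128$, whichever sign is reported. Thus $\mathbb E(\hat\pi-\pi)^2\ge1/(6\cdot128^2)>10^{-5}$, and Lemma 1 applies.

*(i)* Let $S$ be unqualified, and fix $\tau$ and $\hat\tau$. We claim that technology $\tau$ can produce a pair $(\hat s,\hat J)$ such that:

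- it has the law of $(s,J)$ under $\hat\tau$ and is independent of $\omega$;
- at every open date he knows all of its components up to that date;
- $\hat J=J$ if $T\in S$.

At least one of the following cases applies.

*Case 1: $T\notin S$.* He keeps $s$ and draws $\hat J$ from its conditional law under $\hat\tau$.

*Case 2: $T-1\notin S$.* Given all pads and points, $J$ is a fair bit under every technology. He keeps the pads, the points and $J$. After seeing $J$, he redraws the sign from its conditional law under $\hat\tau$ given these variables.

*Case 3: a link of the tail is at a closed date $d$.* He keeps all signals except the pad of that link, which he changes as in Lemma 2(b). Here $\hat a$ is the input computed from $\hat\tau$ and the earlier signals. The new pad is known at date $d+1$, which is in time because $d$ is closed.

This change translates one uniform coordinate by a function of the other coordinates. Hence $s\mapsto\hat s$ is a bijection that preserves the uniform law. The outputs agree from this link onward, so $\pi$ has the same value at $(\hat\tau,\hat s)$ as at $(\tau,s)$. He keeps $J$.

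*Case 4: $S\cap\{1,\dots,n\}\notin\mathcal A$.* The chain of every minimal set has a link at a closed date. He changes one such pad in each of these chains, as in Case 3. The first input of the tail then agrees with the true one, and he keeps everything else.

This proves the claim. Now let $D$ be feasible with schedule $S$, and define a two-step mechanism $D'$ as follows. The seller reports $\hat\tau$ at date $0$ and $\hat\omega$ at date $T+1$. The designer draws $(\hat s,\hat J)$ from its law under $\hat\tau$. She then runs $D$ with a proxy of technology $\hat\tau$ who observes $(\hat s,\hat J,\hat\omega)$.

Truthful reporting in $D'$ reproduces the payoffs of $D$. A deviation consists of a report $\hat\tau$ and a possibly randomized rule $\hat\omega=\gamma(\omega)$. By the claim, technology $\tau$ can run the same proxy himself in $D$ and obtain the same joint law of $(\omega,q,t)$. So no deviation earns more than $\mathcal R_\tau$, and $D'$ is feasible. This gives $\mathcal W(S)\le\mathcal W^{\rm dyn}$. The reverse inequality is immediate. ∎

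The next two lemmas provide, respectively, a buffer for simulated forecasts and a way to restore exact incentives.

**Lemma 3.** *There is a random variable $X$ with density at most $1/(1+x^2)$ and the following property. For every $Y$ with mean zero and variance at most $1/144$, there is an $X'$ independent of $Y$ such that $X'+Y$ has the law of $X$.*

**Lemma 4.** *Let $D$ be feasible for $N\ge1$ independent sellers, with value $\mathcal W$ and revenues $\mathcal R^k$. Let $D'$ be a mechanism in which the designer sends nothing and each seller has finitely many message paths. Suppose that a strategy profile in $D'$ satisfies the following conditions:*

- *nobody declines, and every path has positive probability;*
- *quantities and payments have the same joint law as in $D$;*
- *seller $k$ earns at least $\mathcal R^k-\ell_1$, and no unilateral deviation earns him more than $\mathcal R^k+\ell_2$.*

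*Here $\ell_1,\ell_2\ge0$ and $\ell:=\ell_1+\ell_2>0$. Then some feasible mechanism with the same messages as $D'$ has value at least $\mathcal W-2N\sqrt{B\ell}$.*

**Proof of Theorem 2.**

*Construction.* Let $n=K+1$, and let $r$ be the least power of two with $r\ge\max\{85n,\,M,\,n^2/\varepsilon^4\}$. Form one chain over the field of size $r$, with links at dates $1,\dots,n$ and first input $\tau$. Identify its final output with $a\in\{1,\dots,m\}$, where $m=r^2$.

The seller observes independent fair bits $\beta$ and $\beta'$ at dates $n+1+a$ and $n+2+2m-a$, respectively. Put $T=n+2+2m$ and $\pi=(\beta+\beta')/2$. The law of $\pi$ does not depend on $\tau$.

*Margin.* The seller reports the pads and points as they arrive, which determines a reported output $\hat a$ by date $n+1$. He must then report bits $\hat\beta$ and $\hat\beta'$ at dates $n+1+\hat a$ and $n+2+2m-\hat a$. Put $\hat\pi=(\hat\beta+\hat\beta')/2$. An honest seller obtains $\hat\pi=\pi$.

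If $\hat\tau\ne\tau$, Lemma 2(a) gives $\hat a\ne a$ with probability at least $1-5n/r\ge16/17$. There are two possibilities.

- If $\hat a<a$, then $\hat\beta$ is sent before either bit is seen. With probability $1/4$ both true bits differ from it, and then $|\hat\pi-\pi|\ge1/2$.
- If $\hat a>a$, then $\hat\pi$ is fixed before $\beta'$ is seen. Hence $|\hat\pi-\pi|\ge1/2$ with probability at least $1/2$.

Thus $\mathbb E(\hat\pi-\pi)^2\ge\frac{16}{17}\cdot\frac1{16}=\frac1{17}$, and Lemma 1 applies.

*Bound on $\mathcal W_K$.* Let $D$ be feasible with at most $K$ intraday messages. Form the two-step mechanism $D'$ as in the proof of Theorem 1. We show how technology $\tau$ can nearly reproduce in $D$ any deviation $(\hat\tau,\gamma)$ in $D'$.

He runs a proxy of technology $\hat\tau$ on fresh, independent signals until the first intraday date $d$ at which it is silent. Necessarily $d\le n$. Let $h$ be the transcript through date $d$, and let $\nu_h$ be the conditional law, given $h$, of the proxy's output of link $d$. His own output $z$ of link $d$ is uniform and independent of $h$.

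At date $d+1$ he draws $\hat z$ with law $\nu_h$, maximally coupled with $z$. He redraws the proxy's pads and points of links $1,\dots,d$ from their conditional law given $(h,\hat z)$. This preserves the joint law of the proxy's signals and the transcript. He then continues as follows.

- If $\hat z=z$, he passes all his remaining signals to the proxy, with $\gamma(\omega)$ in place of $\omega$.
- If $\hat z\ne z$, he simulates the proxy's remaining signals, using $\gamma(\tilde\omega)$ for an independent copy $\tilde\omega$ of $\omega$.

The law of the remaining signals depends on the past only through the output of link $d$. In both cases, therefore, the proxy continues with the same law as in $D'$. The expected payment is the same as in $D'$, and the expected cost differs by at most $B\,\mathbb P(\hat z\ne z)$.

To bound this probability, fix a date $d\le n$. Condition on the proxy's pads and points of earlier links, and on the transcript up to the designer's message at date $d$, with no silence so far. The pad at date $d$ is still uniform, so Lemma 2(c) applies to the event of silence at date $d$. Average over the conditioning, use the convexity of total variation, and sum over $d$. This gives
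$$\mathbb P(\hat z\ne z)=\mathbb E\,d_{\rm TV}(\nu_h,\mathrm{uniform})\le\frac n{4\sqrt r}\le\frac{\varepsilon^2}4 .$$
Hence no deviation in $D'$ earns technology $\tau$ more than $\mathcal R_\tau+\varepsilon^2B/4$.

Finally, partition the wind speeds into finitely many cells of positive probability. Let the seller report only his cell, and let the designer draw $\hat\omega$ from $G$ conditioned on that cell. Deviations are still of the form $(\hat\tau,\gamma)$. Truthful reporting preserves the law of $(q,t)$. By Assumption 1, it loses an amount $\ell_1$ that tends to zero along suitable partitions. Lemma 4 with $\ell_2=\varepsilon^2B/4$ now shows that $\mathcal W^{\rm dyn}$ is at least the value of $D$ minus $\varepsilon B$. ∎

**Proof of Theorems 3 and 4.** Theorem 3 is the case $N=1$. Let $D$ be any feasible mechanism. We construct a mechanism $D'$ that runs $D$ with one proxy for each seller and sends nothing to the real sellers. We describe the construction for one seller, using the laws that belong to his reported technology.

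*Reporting dates.* Put $d_0=0$. Let $d_{j+1}$ be the first date $d\le T$ with
$$\sum_{d_j<i\le d}\operatorname{Var}\xi_i>\frac{\sigma^2}{K+1}.$$
If there is no such date, put $d_{j+1}=T+1$ and $m=j+1$, and stop. At most $K$ intraday dates are selected.

Let $Y_j$ be the sum of the revisions strictly between $d_j$ and $d_{j+1}$, and let $Z_j=\xi_{d_{j+1}}$. Then $\operatorname{Var}Y_j\le\sigma^2/(K+1)$.

At date $d_{j+1}$ the seller reports the cells containing $Y_j$ and $Z_j$, in finite partitions whose cells have positive probability. The designer draws $Y'_j$ and $Z'_j$ from the conditional laws in these cells. Under truthful reporting, these variables are independent and have the laws of $Y_j$ and $Z_j$. Their total rounding error can be made arbitrarily small in expectation.

*Signals of the proxy.* Put $\Lambda=12\sigma/\sqrt{K+1}$. The designer keeps a hidden buffer, starting from an independent draw $H_0$ with the law of $\Lambda X$.

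By Lemma 3, $\Lambda X$ is distributed as a sum of two independent terms, one of which has the law of $Y_j$. At date $d_j$ she draws $\hat Y_j$ from the conditional law of that term given that the sum is $H_j$. She draws the proxy's signals strictly between $d_j$ and $d_{j+1}$ from their law conditioned on the revisions summing to $\hat Y_j$.

At date $d_{j+1}$ she draws the proxy's signal conditioned on its revision being $Z'_j$. She then sets
$$H_{j+1}:=H_j-\hat Y_j+Y'_j. \tag{3}$$

Suppose that the seller is truthful. We show by induction that the proxy's signals through $d_j$ have their true law, and that $H_j$ is independent of them and distributed as $\Lambda X$. If this holds for $j$, then $\hat Y_j$, $H_j-\hat Y_j$ and the proxy's past are mutually independent. The variables $Y'_j$ and $Z'_j$ are independent of all of these and of each other. So the new signals have their true law and are independent of (3). Moreover, (3) replaces the term $\hat Y_j$ by an independent copy, so $H_{j+1}$ has the law of $\Lambda X$.

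*Payoffs.* The proxies of different sellers are independent. Under truthful reporting, their wind speeds, quantities and payments thus have the same joint law as in $D$. Summing (3) shows that the proxy's wind speed satisfies
$$\hat\omega-\omega=H_0-H_m+\text{(rounding error)}.$$
Since $\mathbb P(|X|>x)\le2/x$ and $\delta=2L\Lambda$,
$$\mathbb E\min\{B,L|H_j|\}\le\int_0^B\min\{1,\delta/u\}\,du\le\delta\big(1+\ln^+(B/\delta)\big).$$
A truthful seller $k$ therefore earns at least $\mathcal R^k-\ell_1$, where $\ell_1$ can be taken arbitrarily close to $2\delta(1+\ln^+(B/\delta))$.

The proxy's signal at any date uses only messages sent by that date. A seller can therefore reproduce in $D$ any deviation in $D'$, by keeping the buffer and running the proxy himself. Hence no deviation earns him more than $\mathcal R^k$. Every message path has positive probability, by independence. Lemma 4 with $\ell_2=0$ gives both theorems.

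For one seller, the union of the dates selected for the $M$ technologies is a schedule of size at most $MK$. It does not depend on $D$. ∎

## Appendix B: Proof of Lemmas

**Proof of Lemma 1.**

*(P1).* The seller chooses an item from the menu of $\hat\tau$, either at date $T$ or at date $T+1$. He receives a bonus $\Delta\hat\pi$ if he chooses at date $T$. In either case he pays $\frac\Delta2(\hat\pi^2+\mathbb E\pi^2)$.

If $J=1$, he already knows $\omega$ at date $T$, so choosing early is optimal. If $J=0$, choosing early loses at least $\Delta$ in expectation and gains at most $\Delta$, so waiting is optimal. His expected revenue is therefore
$$R(\tau,\hat\tau)+\Delta\,\mathbb E\{\pi\hat\pi\}-\tfrac\Delta2\big(\mathbb E\hat\pi^2+\mathbb E\pi^2\big)=R(\tau,\hat\tau)-\tfrac\Delta2\,\mathbb E(\hat\pi-\pi)^2 .$$
By (1), participating and reporting truthfully is optimal. The additional payments then have mean zero.

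*(P2).* The seller pays a fee $\kappa\mathcal S_{\hat\tau}/2$ and names a quantity $q$ at date $T$ or $T+1$. If the trade is executed, he delivers $q$ and receives $\mathcal V(q)$. Otherwise he delivers and receives nothing. The probability of execution is $\rho_1=1-(1-\hat\pi)^2/2$ if he names the quantity at date $T$, and $\rho_0=(1-\hat\pi^2)/2$ if he names it at date $T+1$.

If $J=1$, naming it early is optimal because $\rho_1\ge1/2\ge\rho_0$. If $J=0$, waiting is optimal because no firm quantity is profitable. Before the fee he earns
$$\mathcal S_\tau\,\mathbb E\{\pi\rho_1+(1-\pi)\rho_0\}=\tfrac12\mathcal S_\tau\big[1+\mathbb E\pi^2-\mathbb E(\hat\pi-\pi)^2\big].$$
For an honest seller this covers the fee. A false day-ahead report lowers it by at least $\kappa\mathcal S_\tau/2$, which is his entire honest fee. Hence honesty is optimal, and the buyer's utility equals the expected fee $\kappa\mathcal W^{\rm fb}/2$. ∎

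**Proof of Lemma 2.**

*(a)* The polynomials $x^2g_a(x)+b(x)$ and $x^2g_{\hat a}(x)+\hat b(x)$ are distinct and have degree at most $5$. They are fixed before the point is drawn, so they agree at it with probability at most $5/r$. Equal outputs require both the true point and agreement at that point.

*(b)* This follows by substitution.

*(c)* For a fixed input, the output is a bijective function of $(x,b(x))$. Identify the pads with the plane $\mathbb F^2$, and put $\zeta(b)=\mathbb P(E\mid b)-\mathbb P(E)$. Then $\sum_b\zeta(b)=0$ and $\sum_b\zeta(b)^2\le r^2/4$.

Let $\zeta_{x,z}$ be the average of $\zeta$ over the line $\{b:b(x)=z\}$. The quantity to be bounded equals $\frac12r^{-2}\sum_{x,z}|\zeta_{x,z}|$. Each point of the plane lies on $r+1$ lines, and two distinct points lie on exactly one. Therefore
$$r^2\sum_{x,z}\zeta_{x,z}^2\le\sum_{\text{all lines}}\Big(\sum_{b\in\text{line}}\zeta(b)\Big)^2=r\sum_b\zeta(b)^2\le\frac{r^3}4 .$$
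The Cauchy–Schwarz inequality gives the bound $1/(4\sqrt r)$. ∎

**Proof of Lemma 3.** Let $w(x)=1/(1+x^2)$, and define
$$\varphi(x):=\frac{\cosh1-\cos x}{\pi\sinh1}\,w(x),$$
where in this proof $\pi$ is the usual constant. Then $w/7\le\varphi\le w$. The Fourier transform of $w$ is $\pi e^{-|u|}$, which gives
$$\hat\varphi(u)=\frac{\sinh(1-|u|)}{\sinh1}\quad\text{for }|u|\le1,\qquad\hat\varphi(u)=0\quad\text{for }|u|>1 .$$
In particular $\varphi$ is a probability density. Let $X$ have this density.

We work in the Banach space of smooth functions with finite norm
$$\|f\|:=\sup_{j\ge0}\,\sup_x\frac{|f^{(j)}(x)|}{w(x)}.$$

First we show that $\|\varphi\|<3$. Put $g(u)=u^j\hat\varphi(u)$. Since $0\le\hat\varphi(u)\le1-|u|$ on $[-1,1]$, we have $\int|g|\le1$. On $(0,1)$,
$$|g''(u)|\le j(j-1)u^{j-2}(1-u)+2j\,u^{j-1}\coth1+u^j,$$
and the integral of the right side is at most $2+2\coth1$. The same holds on $(-1,0)$. The function $g$ is continuous. Its derivative jumps by $1/\sinh1$ at $\pm1$, and by at most $2\coth1$ at $0$. Thus $g'$ has total variation less than $14$. Fourier inversion and two integrations by parts give
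$$(1+x^2)\,|\varphi^{(j)}(x)|\le\frac{15}{2\pi}<3 .$$

Next define $Qf(x):=\mathbb Ef(x-Y)-f(x)$. We have $w(x-y)\le2(1+y^2)w(x)$. Taylor's theorem for $|y|\le1$, and the triangle inequality for $|y|>1$, then give
$$|f(x-y)-f(x)+yf'(x)|\le6y^2\,\|f\|\,w(x).$$
Since $\mathbb EY=0$ and $Q$ commutes with differentiation, $\|Qf\|\le6\operatorname{Var}(Y)\|f\|\le\|f\|/24$.

The series $\psi:=\sum_{j\ge0}(-Q)^j\varphi$ therefore converges, and $\|\psi-\varphi\|\le3/23<1/7$. Hence $\psi>0$. Moreover $\psi+Q\psi=\varphi$, that is,
$$\mathbb E\,\psi(x-Y)=\varphi(x).$$
Integrating shows that $\psi$ is a probability density. We take $X'$ with this density. ∎

**Proof of Lemma 4.** We may assume $\ell<B$, since $\mathcal W\le NB$ and no trade is feasible. Put $\eta=\sqrt{\ell/B}$.

Fix seller $k$, and let $\mu$ be the law of his message path under the given profile. Hold the other sellers' paths at their given laws, and put
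$$u(h):=\mathbb E\{\mathcal V'(0)q^k-t^k\mid\text{he sends }h\}.$$
For a strategy $y$, which may decline, let $y(h)$ be the probability of sending $h$, and let $R(y)$ be the expected revenue in $D'$. Write $u(y)=\sum_hy(h)u(h)$. We have $u(\mu)\le B$, because expected payments in $D$ are nonnegative.

The vectors $((y(h))_h,R(y))$ form a compact convex set. To see this, describe a strategy by the conditional probabilities of its message prefixes. These are bounded adapted functions subject to linear equalities, so they form a weak-$*$ compact convex set. The vector is a continuous linear function of them.

Let $y^*$ solve
$$\max_y\;R(y)+\eta u(y)\qquad\text{subject to}\quad y(h)\le\mu(h)\ \text{ for all }h .$$
Declining satisfies all constraints strictly. Hence there are multipliers $\lambda(h)\ge0$ such that $y^*$ maximizes $R(y)+\eta u(y)-\lambda(y)$ over all strategies, where $\lambda(y)=\sum_hy(h)\lambda(h)$.

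We modify $D'$ as follows for every seller.

- If he sends $h$, we add $\eta u(h)-\lambda(h)$ to his payment.
- If he declines, the designer draws a path from the normalized measure $\mu-y^*$, or from any law if this measure is zero. She runs $D'$ with that path and cancels his quantity and payment.

When each seller uses his strategy $y^*$, the paths entering $D'$ are independent and have their original laws. So $y^*$ is a best response ex ante, and hence for each technology. The new mechanism is feasible.

It remains to bound the loss. Put $z=u(\mu)-u(y^*)$. The given strategy satisfies the constraints, so
$$R(y^*)+\eta u(y^*)\ge\mathcal R^k-\ell_1+\eta u(\mu). \tag{4}$$
Together with $R(y^*)\le\mathcal R^k+\ell_2$, this gives $z\le\ell/\eta$.

Since $\mathcal V$ is $\mathcal V'(0)$-Lipschitz, the cancellations for seller $k$ cost the buyer at most $z$. The added payments cost her $\eta u(y^*)-\lambda(y^*)$. By (4), seller $k$ now earns at least $\mathcal R^k-\ell_1+\eta u(\mu)-\lambda(y^*)$. The loss in the designer's objective due to seller $k$ is thus at most
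$$(1-\eta)z+(1-\alpha)\big[\eta u(\mu)-\lambda(y^*)\big]+\alpha\ell_1\le\frac\ell\eta+\eta B=2\sqrt{B\ell}.$$
Summing over the sellers completes the proof. ∎
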